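\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\SD}{\mathsf{SD}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\BO}{\mathsf{BO}}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\MoV}{\mathrm{MoV}}
\newcommand{\lead}{\operatorname{lead}}
\newcommand{\divider}[1]{\par\smallskip\noindent\textbf{\small #1}\quad}

\title{Two Characterizations of the Simplified Dodgson Rule:\\ Transfer-Monotonicity and Margin of Victory}
\author{Claude}
\date{Autonomous unpublished manuscript}

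\begin{document}
\maketitle

\begin{abstract}
A weighted tournament solution should keep a winner that improves, should not be swayed by spoilers, and should rarely tie. D\"oring and Peters extended transfer-monotonicity to weighted tournaments in their study of the margin of victory (MoV), and found that the spoiler-immune rule Split Cycle violates it. We show that, for solutions defined on any number of alternatives, these requirements lead to the simplified Dodgson rule, which minimizes the sum of the losing margins. Every neutral, homogeneous and resolvable solution that is monotonic, transfer-monotonic and immune to spoilers refines this rule, and equals it if it is also continuous. Without homogeneity, winners minimize the sum up to $o(n)$, for $n$ voters and a fixed set of alternatives. An analogous theorem holds for majority-consistent rules on ranked ballots, with swap-monotonicity and block preservation. Further, whenever one of $m$ alternatives is a Condorcet winner, the simplified Dodgson rule gives it the largest MoV among all Condorcet-consistent solutions, up to an additive $m-2$. Among homogeneous resolvable solutions, this property determines the rule apart from ties.
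\end{abstract}

\section{Introduction}

Many collective decisions rest on pairwise comparisons. In a league, each pair of teams meets $n$ times. In an election, each of $n$ voters ranks one candidate of every pair above the other. Recording how often each of the $m$ alternatives prevails against each other one gives an \emph{$n$-weighted tournament}, and a \emph{weighted tournament solution} turns this record into a set of winners. For two alternatives, May's theorem \cite{May52} singles out majority rule. For more alternatives, dozens of solutions compete.

D\"oring and Peters \cite{DP24} compare solutions by their \emph{margin of victory} (MoV), the number of comparisons that must be reversed to unseat a winner. Their findings on Split Cycle \cite{HP23} are our starting point. Split Cycle is attractive because it is Condorcet-consistent and \emph{immune to spoilers}: a newcomer that loses to the winner head-to-head, and does not win itself, cannot make the winner lose. However, its MoV never exceeds $n+\lceil (m-2)/2\rceil$, whereas that of Borda's rule can be of order $nm$. It also violates a condition called \emph{transfer-monotonicity}.

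To see what this condition asks, consider a league won by team $a$. Suppose that team $c$ won one game against $a$ and lost one game against $b$. Exchange the two results, so that $c$ loses the first game and wins the second. Now $c$ has as many wins as before, $b$ has one fewer, and $a$ has one more. Transfer-monotonicity demands that $a$ still wins the league. Borda's rule passes this test, but it is vulnerable to spoilers.

This raises two questions. Which solutions have both properties without resorting to large ties? And under which Condorcet-consistent solution is a winner hardest to unseat? We show that both questions lead to the same classical rule, Tideman's \emph{simplified Dodgson rule} ($\SD$) \cite{Tid87,Tid06}. It adds up the margins by which an alternative loses its head-to-head contests and selects the alternatives with the smallest sum.

\subsection{Our Results}

In Section~\ref{sec:computing} we show that for even $n$ the MoV under $\SD$ has a closed form, for winners and for non-winners.

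Section~\ref{sec:structure} contains our main result, Theorem~\ref{thm:main}. Call a solution \emph{resolvable} if every winner can be made the unique winner by $o(n)$ reversals. Consider any resolvable solution, defined on all finite sets of alternatives, that is monotonic, transfer-monotonic and immune to spoilers, and that is neutral or agrees with majority rule on two alternatives. We prove that on each fixed set of alternatives its winners minimize the sum of the losing margins up to $o(n)$. If the solution is homogeneous, it refines $\SD$. If it is also continuous, it equals $\SD$.

None of these axioms mentions scores or sums. We do not assume Condorcet consistency, or that the solution depends only on margins. As a consequence, no resolvable monotonic refinement of Split Cycle is both transfer-monotonic and immune to spoilers (Corollary~\ref{cor:loser}).

In Section~\ref{sec:elections} we prove the corresponding theorem for majority-consistent voting rules on ranked ballots. The two monotonicity axioms are replaced by one: a winner stays a winner when a voter exchanges it with an alternative she ranks higher. Here we also assume that adding one copy of every ranking does not unseat a winner.

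In Section~\ref{sec:bounds} we show that on every single tournament with a Condorcet winner, $\SD$ maximizes that winner's MoV among all Condorcet-consistent solutions, up to an additive $m-2$. Every homogeneous resolvable solution with this property agrees with $\SD$ wherever $\SD$ has a unique winner. Maximin and all refinements of Split Cycle can miss the optimum by a factor approaching $m/4$.

Table~\ref{tab:results} places $\SD$ next to Borda's rule and Split Cycle.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lccc@{}}
\toprule
& \textbf{Borda} & \textbf{Split Cycle} & \textbf{Simplified Dodgson}\\
\midrule
\textbf{Computing MoV}\\
winners & P & P & closed form for even $n$ (Thm.~\ref{thm:formula})\\
non-winners & P & NP-complete & closed form for even $n$ (Thm.~\ref{thm:formula})\\[0.4em]
\textbf{Structural Properties}\\
monotonicity & yes & yes & yes (Prop.~\ref{prop:sd})\\
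transfer-monotonicity & yes & no & yes (Prop.~\ref{prop:sd})\\
immunity to spoilers & no & yes & yes (Prop.~\ref{prop:sd})\\
resolvability & yes & no & yes (Prop.~\ref{prop:sd})\\
\bottomrule
\end{tabular}
\caption{The three solutions compared. For the first two columns see \cite{DP24,HP23}.}
\label{tab:results}
\end{table}

\subsection{Related Work}

Brill, Schmidt-Kraepelin and Suksompong \cite{BSS22} introduced the MoV and transfer-monotonicity for unweighted tournaments. We use the weighted versions of D\"oring and Peters \cite{DP24}. Both papers use transfer-monotonicity to show that the MoV respects the covering relation. Related measures of robustness were studied in \cite{FHHR09,Xia12,SYE13}, mainly for given rules.

The rule $\SD$ simplifies the rule of Dodgson \cite{Dod76}, which counts swaps of adjacent alternatives in ballots and is neither monotonic nor homogeneous \cite{Bra09}. It has mostly been studied as an approximation of Dodgson's rule \cite{MPS08,CKKP14}, and it is known to be monotonic, homogeneous and Condorcet-consistent \cite{CKKP14}. It selects the alternatives closest to being undefeated, so it is distance rationalizable \cite{ES16}. We know of no earlier axiomatic characterization of it.

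Characterizations for any number of alternatives exist for, among others, the rules of Borda \cite{You74}, Kemeny \cite{YL78}, Copeland \cite{Hen85} and Black \cite{BB25}, and for Split Cycle \cite{DHP22}. The closest work to ours is by Holliday and Pacuit \cite{HP24}. For three alternatives, they derive that a rule refines Maximin from May's axioms, positive involvement, immunity to spoilers, homogeneity and block preservation. Brandt, Dong and Peters \cite{BDP24} give further characterizations for three alternatives, and Holliday \cite{Hol25} uses immunity to spoilers to characterize a refinement of Copeland's rule for up to five. We take our spoiler axiom and block preservation from \cite{HP24}. The derivation of Condorcet consistency in Lemma~\ref{lem:closure}(d) follows \cite{HP24,Hol25}, and a proof in \cite{HP24} also runs a monotonicity-type axiom backwards. Excluding an alternative by turning one of its dominators into a Condorcet winner goes back to Moulin \cite{Mou88}.

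\section{Preliminaries}

Alternatives are drawn from an infinite universe. An \emph{$n$-weighted tournament} $T=(V,w)$ has a nonempty finite set $V$ of $m$ alternatives and weights $w(x,y)\in\{0,\dots,n\}$ with $w(x,y)+w(y,x)=n$ for distinct $x,y\in V$. The \emph{margin} of $x$ over $y$ is $\mu_T(x,y)=w(x,y)-w(y,x)$, and $x$ \emph{dominates} $y$ if it is positive. A \emph{Condorcet winner} dominates all other alternatives. For $m\ge2$, a \emph{Condorcet loser} is dominated by all of them.

We write $T-x$ for the restriction of $T$ to $V\setminus\{x\}$. The sum $T+T'$ of two tournaments on $V$ is formed by adding weights, and $kT$ is the sum of $k$ copies of $T$. For a real number $t$, let $t^+=\max\{t,0\}$.

\subsection{Weighted Tournament Solutions}

A \emph{solution} $S$ assigns a nonempty set $S(T)\subseteq V$ to every weighted tournament, for all $V$ and all $n\ge 1$. It \emph{refines} $S'$ if $S(T)\subseteq S'(T)$ for all $T$. It is \emph{Condorcet-consistent} if it selects only the Condorcet winner whenever there is one.

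The \emph{deficit} of an alternative $x$ is
\[
\delta(x,T)=\sum_{y\ne x}\Bigl(\frac n2-w(x,y)\Bigr)^+=\frac12\sum_{y\neq x}\mu_T(y,x)^+ .
\]
We omit $T$ when it is clear. We refer to the following solutions.
\begin{itemize}
\item The \emph{simplified Dodgson rule} ($\SD$) selects the alternatives of minimum deficit.
\item \emph{Borda's rule} ($\BO$) selects those maximizing $\sum_{y\ne x}w(x,y)$.
\item \emph{Maximin} ($\MM$) selects those maximizing $\min_{y\ne x}w(x,y)$.
\item \emph{Split Cycle} ($\SC$) discards each domination that has the smallest margin on some cycle of dominations, and selects the alternatives left undominated.
\end{itemize}
All of them except $\BO$ are Condorcet-consistent.

\begin{example}\label{ex:four}
Let $n=10$ and $V=\{a,b,c,d\}$, with $w(a,b)=8$, $w(b,c)=w(b,d)=10$, $w(c,a)=w(d,a)=7$ and $w(c,d)=5$. The deficits of $a,b,c,d$ are $4,3,5,5$, so $\SD(T)=\{b\}$. In contrast, $\MM(T)=\SC(T)=\{a\}$.
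\end{example}

\subsection{Margin of Victory}

We say that $x$ \emph{gains a unit against} $y$ if $w(x,y)$ rises by one and $w(y,x)$ falls by one. This is possible whenever $w(x,y)<n$, and we call it a \emph{reversal}. Following \cite{DP24}, $\MoV_S(a,T)$ for a winner $a\in S(T)$ is the least number of reversals after which $a$ is not a winner. For a non-winner, it is the negative of the least number of reversals after which it is a winner.

\section{Computing the Margin of Victory}\label{sec:computing}

A reversal between $x$ and $y$ changes the difference of their Borda scores by two. For deficits, this pair counts no more than any other.

\begin{lemma}\label{lem:lipschitz}
If $x$ gains a unit against $y$, then $\delta(y)-\delta(x)$ rises by exactly one. Any reversal changes $\delta(y)-\delta(x)$ by at most one.
\end{lemma}
\begin{proof}
The pair $\{x,y\}$ contributes $\frac12\mu_T(x,y)^+-\frac12\mu_T(y,x)^+=\frac12\mu_T(x,y)$ to the difference. Every other pair enters at most one of the two deficits, through a term that a reversal changes by at most one.
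\end{proof}

For $m\ge2$, let $\lead(x,T)=\min_{y\ne x}\delta(y,T)-\delta(x,T)$.

\begin{theorem}\label{thm:formula}
Let $T$ be an $n$-weighted tournament with $m\geq2$. Every $a\in\SD(T)$ has $\MoV_{\SD}(a,T)>\lead(a,T)$. If $n$ is even, then
\[
\MoV_{\SD}(x,T)=\begin{cases}\lead(x,T)+1,&\text{if }x\in\SD(T);\\ \lead(x,T),&\text{otherwise.}\end{cases}
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lipschitz}, a winner $a$ survives up to $\lead(a,T)$ reversals, and a non-winner $x$ needs at least $-\lead(x,T)$ reversals.

Let $n$ be even. An alternative of positive deficit can gain a unit against one of its dominators. This lowers its deficit by one and changes no other deficit. A non-winner $x$ wins after $-\lead(x,T)$ such steps.

For a winner $a$, let $b$ have minimum deficit among the other alternatives. After $\lead(a,T)$ such steps for $b$, we have $\delta(b)=\delta(a)$. If this value is positive, one more step unseats $a$. If it is zero, then $w(a,b)=n/2$, and $a$ is unseated when $b$ gains a unit against $a$.
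\end{proof}

\section{Structural Results}\label{sec:structure}

We first state the axioms and the characterization. We prove it in Sections~\ref{sec:limits} and~\ref{sec:proof}, and then turn to ranked ballots.

\subsection{The Axioms}

The two monotonicity conditions are those of \cite{DP24}.

\begin{definition}
A solution $S$ is \emph{monotonic} if every $a\in S(T)$ remains a winner when it gains a unit against another alternative. It is \emph{transfer-monotonic} if, for distinct $a,b,c$ with $a\in S(T)$, $w(a,c)<n$ and $w(b,c)>0$, alternative $a$ remains a winner when $a$ gains a unit against $c$ and $c$ gains a unit against $b$. We call this pair of reversals a \emph{transfer} for $a$.
\end{definition}

\begin{definition}
A solution $S$ is
\begin{itemize}
\item \emph{immune to spoilers} if $a\in S(T)$ whenever $S(T-b)=\{a\}$, $a$ dominates $b$, and $b\notin S(T)$;
\item \emph{resolvable} if for every $V$, every $\varepsilon>0$ and all sufficiently large $n$, each winner of each $n$-weighted tournament on $V$ can be made the unique winner by at most $\varepsilon n$ reversals;
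\item \emph{neutral} if renaming the alternatives renames the winners accordingly;
\item \emph{majority-consistent} if $S(T)=\{a\}$ whenever $V=\{a,b\}$ and $a$ dominates $b$;
\item \emph{homogeneous} if $S(kT)=S(T)$ for all $T$ and $k\ge1$;
\item \emph{continuous} if for all $T,T'$ on the same set, $S(kT+T')\subseteq S(T)$ for all sufficiently large $k$.
\end{itemize}
\end{definition}

Our spoiler axiom is the weak form called near immunity in \cite{HP24}. Resolvability is an asymptotic form of the criterion of Tideman \cite{Tid87}. It holds for every solution that always selects a single winner.

\begin{proposition}\label{prop:sd}
$\SD$ satisfies all of the properties above.
\end{proposition}
\begin{proof}
Neutrality, majority-consistency and homogeneity are immediate. Continuity holds because $\delta(x,kT+T')-k\,\delta(x,T)$ is bounded in $k$. Now let $a\in\SD(T)$.
\divider{Monotonicity} If $a$ gains a unit, then $\delta(a)$ does not rise and no other deficit falls.
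\divider{Transfer-monotonicity} Again $\delta(a)$ does not rise, and $c$ is the only other alternative that gains a unit. By Lemma~\ref{lem:lipschitz}, the first reversal raises $\delta(c)-\delta(a)$ by one and the second lowers it by at most one.
\divider{Immunity to spoilers} Adding an alternative $b$ that $a$ dominates leaves $\delta(a)$ unchanged and lowers no deficit. Hence $a$ or $b$ has minimum deficit afterwards.
\divider{Resolvability} Let $a$ gain one unit against every $y$ with $w(a,y)<n$. If $\delta(a)$ was positive, it falls, and no other deficit does. Otherwise $a$ is now a Condorcet winner.
\end{proof}

Our main result is the converse.

\begin{theorem}\label{thm:main}
Let $S$ be a solution that is monotonic, transfer-monotonic, immune to spoilers and resolvable. Suppose that $S$ is neutral or majority-consistent.
\begin{enumerate}
\item[(i)] For every $V$, every $\varepsilon>0$ and all sufficiently large $n$, every $n$-weighted tournament $T$ on $V$ and every $a\in S(T)$ satisfy
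\[\delta(a,T)\le\min_{x\in V}\delta(x,T)+\varepsilon n.\]
\item[(ii)] If $S$ is homogeneous, then $S$ refines $\SD$.
\item[(iii)] If $S$ is homogeneous and continuous, then $S=\SD$.
\end{enumerate}
\end{theorem}

\divider{Proof Idea.}
Suppose that $a$ wins although some rival has a smaller deficit. If the rival dominates $a$, then transfers for $a$ lower both deficits at the same rate. They either turn the rival into a Condorcet winner, which is impossible, or remove one dominator of $a$ while preserving the gap. This suggests an induction on the number of dominators of $a$.

The difficulty is that all dominators of $a$ may have large deficits. We therefore use immunity to spoilers to add a new rival $e$ with a small deficit and large victories. Since $e$ is not a winner, it remains a non-winner when transfers for $e$ are undone. Undoing them spends the victories of $e$ on shrinking the defeats of a dominator $c$ of $a$, until $c$ has a smaller deficit than $a$. Further new alternatives ensure that nobody else takes over from $a$ in the process.

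\subsection{Limit Tournaments}\label{sec:limits}

Fix a solution $S$ as in Theorem~\ref{thm:main}. To avoid rounding, we pass to the limit of large $n$.

A \emph{limit tournament} on $V$ is a function $M\colon V\times V\to[-1,1]$ with $M(x,y)=-M(y,x)$. Whenever we set or change $M(x,y)$, the entry $M(y,x)$ follows accordingly. Domination and $M-x$ are defined as before. The deficit of $x$ in $M$ is
\[D_M(x)=\sum_{y\in V}M(y,x)^+.\]
A sequence of $n_j$-weighted tournaments $T_j$ on $V$ \emph{converges} to $M$, written $T_j\to M$, if $n_j\to\infty$ and $\mu_{T_j}(x,y)/n_j\to M(x,y)$ for all distinct $x,y$. In that case $2\delta(x,T_j)/n_j\to D_M(x)$.

We say that $x$ \emph{can win} in $M$ if there is a sequence $T_j\to M$ with $x\in S(T_j)$ for all $j$. We use two facts throughout. If $x$ can win in $M$, then by resolvability the sequence can be chosen with $S(T_j)=\{x\}$. If $x$ cannot win in $M$, then every sequence $T_j\to M$ has $x\notin S(T_j)$ for all large $j$.

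A limit tournament $M'$ on $V$ is an \emph{$x$-improvement} of $M$ if $\Delta=M'-M$ satisfies
\begin{equation}\label{eq:improve}
\Delta(x,y)\ \ge\ \sum_{z\ne x}\Delta(y,z)^+\qquad\text{for all }y\ne x.
\end{equation}
In words, $x$ gains at least as much against each $y$ as $y$ gains against all others together.

\begin{lemma}\label{lem:closure}
Let $M$ and $M'$ be limit tournaments on $V$.
\begin{enumerate}
\item[(a)] If $x$ can win in $M$ and $M'$ is an $x$-improvement of $M$, then $x$ can win in $M'$.
\item[(b)] Let $M'$ be an $e$-improvement of $M$. If $a\neq e$ can win in $M'$, and no alternative outside $\{a,e\}$ can win in $M$, then $a$ can win in $M$.
\item[(c)] If $a$ can win in $M-q$, $M(a,q)>0$, and $q$ cannot win in $M$, then $a$ can win in $M$.
\item[(d)] If $c$ dominates all other alternatives in $M$, then no other alternative can win in $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
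Let $M'$ be an $x$-improvement of $M$. We first show that if one of two sequences $T_j\to M$ and $T'_j\to M'$ is given, the other can be chosen such that
\begin{equation}\label{eq:lift}
x\in S(T_j)\quad\text{implies}\quad x\in S(T'_j).
\end{equation}
For $\theta\in[0,1)$, let $R_j$ be $\theta n_j\Delta/2$ with every entry rounded towards zero. Then $R_j$ is antisymmetric. It satisfies \eqref{eq:improve}, because $\sum_i\lfloor t_i\rfloor\le\lfloor\sum_i t_i\rfloor$. Add $R_j$ to the weights of $T_j$ to define $T'_j$, or subtract it from the weights of $T'_j$ to define $T_j$.

For fixed $\theta\in(0,1)$ and large $j$, the new weights lie in $\{0,\dots,n_j\}$. Indeed, pairs with $\Delta(y,z)=0$ are untouched, and on every other pair the new margin divided by $n_j$ tends to a point strictly between $M(y,z)$ and $M'(y,z)$. Letting $\theta=\theta_j$ tend to $1$ slowly enough therefore gives valid tournaments with the required limit.

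To get from $T_j$ to $T'_j$, perform, for all distinct $y,z\ne x$, exactly $R_j(y,z)^+$ transfers in which $x$ gains against $y$ and $y$ gains against $z$. By \eqref{eq:improve}, what remains of $R_j$ consists of gains of $x$. Every weight moves in only one direction, so all steps are admissible. Monotonicity and transfer-monotonicity now give \eqref{eq:lift}.

\divider{(a)} This follows directly from \eqref{eq:lift}.

\divider{(b)} Choose $T'_j\to M'$ with $S(T'_j)=\{a\}$, and choose $T_j\to M$ satisfying \eqref{eq:lift} for $x=e$. Then $e\notin S(T_j)$. For large $j$, no alternative outside $\{a,e\}$ belongs to $S(T_j)$ either. As $S(T_j)$ is nonempty, it equals $\{a\}$.

\divider{(c)} Choose a sequence converging to $M-q$ in which $a$ is the unique winner. Extend it by suitably rounded weights to a sequence $T_j\to M$. For large $j$, alternative $a$ dominates $q$ in $T_j$, and $q\notin S(T_j)$. Immunity to spoilers gives $a\in S(T_j)$.

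\divider{(d)} We use induction on $|V|$. Assume towards contradiction that $T_j\to M$ and $S(T_j)=\{x\}$ with $x\ne c$, and let $j$ be large, so that $c$ is a Condorcet winner of $T_j$.

If $|V|=2$, then $S$ is not majority-consistent, so it is neutral. Hence $c$ wins when the names of $c$ and $x$ are exchanged. From that tournament we reach $T_j$ by gains of $c$, so $c\in S(T_j)$, a contradiction.

If $|V|\ge3$, pick $y\notin\{c,x\}$. By induction, $S(T_j-y)=\{c\}$ for large $j$. Since $c$ dominates $y$ and $y\notin S(T_j)$, immunity to spoilers gives $c\in S(T_j)$, again a contradiction.
\end{proof}

\subsection{Proof of the Characterization}\label{sec:proof}

A \emph{violation} is a triple $(M,a,b)$, where $M$ is a limit tournament on any finite set, $a$ can win in $M$, and $D_M(b)<D_M(a)$. Its \emph{level} is $D_M(b)$. We begin with the case in which the rival dominates the winner.

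\begin{lemma}\label{lem:descent}
Let $(M,x,c)$ be a violation with $t=M(c,x)>0$. Then $t\le D_M(c)$. Moreover, there is a violation $(M',x,c)$ of level $D_M(c)-t$ on the same set of alternatives, with $M'(x,c)=0$ and $M'(x,y)=M(x,y)$ for all $y\ne c$.
\end{lemma}
\begin{proof}
Given numbers $t_y\ge0$ for $y\notin\{x,c\}$, raise each $M(c,y)$ by $t_y$ and raise $M(x,c)$ by $\sum_y t_y$. If the entries stay in $[-1,1]$, this is an $x$-improvement, so $x$ can still win.

Suppose that $t>D_M(c)$. Set $t_y=M(y,c)+\gamma$ if $M(y,c)\ge0$, and $t_y=0$ otherwise. For small $\gamma>0$, alternative $c$ then dominates all others, which contradicts Lemma~\ref{lem:closure}(d).

Hence $t\le D_M(c)$. Set $t_y=t\cdot M(y,c)^+/D_M(c)$. These numbers sum to $t$, because $x$ does not dominate $c$. The deficits of $x$ and $c$ both fall by $t$, which gives the required violation.
\end{proof}

\begin{proposition}\label{prop:noviolation}
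There is no violation.
\end{proposition}
\begin{proof}
Assume towards contradiction that violations exist, and let $\lambda\geq0$ be the infimum of their levels. In a limit tournament $M$, say that $p$ \emph{blocks} $q$ if
\[
D_M(p)<\lambda+1,\qquad D_M(p)<D_M(q),\qquad\text{and}\qquad \bigl(M(p,q)=1\ \text{ or }\ M(p,q)>D_M(p)\bigr).
\]
A blocked alternative cannot win. Otherwise $(M,q,p)$ would be a violation. Lemma~\ref{lem:descent} rules out $M(p,q)>D_M(p)$, and for $M(p,q)=1$ it yields a violation of level $D_M(p)-1<\lambda$.

\divider{A minimal violation}
Take a violation $(M,a,b)$ of level less than $\lambda+1$. Multiplying all positive entries $M(y,a)$ by a common factor in $(0,1]$ is an $a$-improvement and changes no deficit except that of $a$. So there are violations with $D_M(a)<\lambda+1$. Among all of these, choose one in which $a$ has the fewest dominators. Let $V$ be its set of alternatives. We may assume that $b$ has minimum deficit in $M$. Put
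\[
\beta=D_M(b)\qquad\text{and}\qquad \varepsilon=\frac{D_M(a)-\beta}{7}.
\]
Since $\lambda\le\beta<D_M(a)<\lambda+1$, we have $0<7\varepsilon<1$. Since $D_M(a)>0$, we can fix an alternative $c$ that dominates $a$. Possibly $c=b$.

\divider{Step 1 (adding dummies)}
We add $N=|V|$ \emph{dummies} one after another. Each loses with margin $1$ to all alternatives already present. This changes no existing deficit. Each dummy has deficit at least $|V|>D_M(a)$, so $a$ blocks it. By Lemma~\ref{lem:closure}(c), $a$ can win after each addition.

\divider{Step 2 (adding probes)}
Let $p\ne a$ be a non-dummy whose current deficit is $\tau<D_M(a)$. A \emph{probe with parent $p$} is a new alternative $q$ with the following margins.
\begin{itemize}
\item The margin of $a$ over $q$ is $\varepsilon$.
\item The margin of $p$ over $q$ is $\sigma=\min\{1,\tau+\varepsilon\}$.
\item The margin of each dummy over $q$ is $(\tau+\varepsilon-\sigma)/N$, which lies in $[0,1]$.
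\item The margin of $q$ over each remaining alternative is $0$ or $1$, as specified below.
\end{itemize}
The probe has deficit $\tau+2\varepsilon$, and the deficits of $p$ and $a$ do not change. Thus $p$ blocks $q$, and by Lemma~\ref{lem:closure}(c), $a$ can still win. We add three probes in this order:
\begin{enumerate}
\item $d$, with parent $b$ and margin $0$ over all of $V\setminus\{a,b\}$;
\item $e$, with parent $d$ and margin $1$ over all of $V\setminus\{a\}$;
\item $g$, with parent $e$, margin $1$ over all of $V\setminus\{a,c\}$, and margin $0$ over $c$ and $d$.
\end{enumerate}
Their deficits are $\beta+2\varepsilon$, $\beta+4\varepsilon$ and $\beta+6\varepsilon$. Finally, we raise the margin of $a$ over $d$ from $\varepsilon$ to $1$, and call the result $M_1$. By Lemma~\ref{lem:closure}(a), $a$ can win in $M_1$.

\divider{Step 3 (undoing transfers for $e$)}
Let $s=\min\{1,\beta+5\varepsilon\}$ and $r=\beta+5\varepsilon-s$. As $5\varepsilon<1$ and $b$ has minimum deficit, $0\le r\le\beta\le D_M(c)$. All dominators of $c$ in $M$ lie in $V\setminus\{a,c\}$. Hence there are numbers $u_y$ for $y\in V\setminus\{a,c\}$ with
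\[
0\le u_y\le M(y,c)^+\qquad\text{and}\qquad \sum_y u_y=D_M(c)-r.
\]
Let $M_0$ agree with $M_1$, except that
\[
M_0(e,c)=s,\qquad M_0(e,y)=1-u_y,\qquad M_0(y,c)=M(y,c)-u_y\qquad\text{for }y\in V\setminus\{a,c\}.
\]
In passing from $M_0$ to $M_1$, each such $y$ gains $u_y$ against $c$, while $e$ gains $u_y$ against $y$ and $1-s\ge0$ against $c$. So $M_1$ is an $e$-improvement of $M_0$.

None of the lowered margins has become negative. The deficits in $M_0$ are therefore as follows.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
alternative & deficit in $M_0$ & blocked by & with margin\\
\midrule
$e$ & $\beta+4\varepsilon$ & &\\
$c$ & $r+s=\beta+5\varepsilon$ & $e$ & $\min\{1,\beta+5\varepsilon\}$\\
$g$ & $\beta+6\varepsilon$ & $e$ & $\min\{1,\beta+5\varepsilon\}$\\
$a$ & $\beta+7\varepsilon$ & &\\
$d$ & $\beta+\varepsilon+1$ & $a$ & $1$\\
$y\in V\setminus\{a,c\}$ & at least $D_M(y)+1\ge\beta+1$ & $g$ & $1$\\
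each dummy & at least $|V|$ & $a$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The blockers $e$, $g$ and $a$ have deficit at most $D_M(a)<\lambda+1$, as required. Thus no alternative outside $\{a,e\}$ can win in $M_0$. By Lemma~\ref{lem:closure}(b), $a$ can win in $M_0$.

\divider{Step 4 (removing a dominator)}
The triple $(M_0,a,c)$ is a violation in which $c$ dominates $a$. Alternative $a$ dominates all dummies and probes, so it has the same dominators in $M_0$ as in $M$. Lemma~\ref{lem:descent} gives a violation in which $a$ has one dominator fewer and still has deficit less than $\lambda+1$. This contradicts the choice of $(M,a,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Otherwise there are $V$, $\varepsilon>0$ and $n_j$-weighted tournaments $T_j$ on $V$ with $n_j\to\infty$, together with $a_j\in S(T_j)$ and $b_j\in V$ such that $\delta(a_j,T_j)>\delta(b_j,T_j)+\varepsilon n_j$. Along a subsequence, $a_j=a$ and $b_j=b$ are constant and $T_j$ converges to some $M$. Then $(M,a,b)$ is a violation, contradicting Proposition~\ref{prop:noviolation}.

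(ii) If $a\in S(T)$, then $a\in S(kT)$ for all $k$. Since $\delta(x,kT)=k\,\delta(x,T)$, part (i) shows that $a$ has minimum deficit in $T$.

(iii) Let $a\in\SD(T)$. Let $T'$ be the $2$-weighted tournament in which $a$ has weight $2$ against everyone and all other pairs are tied. The margins of $kT+T'$ are those of $kT$, with every margin of $a$ raised by two. As in the proof of resolvability in Proposition~\ref{prop:sd}, $\SD(kT+T')=\{a\}$. By (ii), $S(kT+T')=\{a\}$ for all $k$, and continuity gives $a\in S(T)$.
\end{proof}

The rule $\SD$ can select a Condorcet loser, and the axioms force this behaviour.

\begin{corollary}\label{cor:loser}
Every solution that is monotonic, transfer-monotonic, immune to spoilers and resolvable sometimes selects a Condorcet loser. In particular, no such solution refines $\SC$.
\end{corollary}
\begin{proof}
A solution that never selects a Condorcet loser is majority-consistent, so Theorem~\ref{thm:main} applies. Let three alternatives form a cycle with weights $n$, and let each of them have weight $\lfloor n/2\rfloor+1$ against a fourth alternative $v$. Then $\delta(v)\le3$, and the other deficits are $n/2$. For large $n$, the only winner is the Condorcet loser $v$. Split Cycle never selects a Condorcet loser, since such an alternative lies on no cycle.
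\end{proof}

\begin{remark}
Part (i) of Theorem~\ref{thm:main} fails without transfer-monotonicity, as $\MM$ and the multiples of Example~\ref{ex:four} show. Without immunity to spoilers, $\BO$ is a counterexample. Without resolvability, one can use $\SD$ for $m\le2$ and select all alternatives for $m\ge3$. Without neutrality and majority-consistency, one can always select the first alternative in a fixed order.
\end{remark}

\begin{remark}
The weighted Uncovered Set is stated to be transfer-monotonic in \cite[Section~4.1]{DP24}, but it is not. It selects the alternatives $x$ for which no dominator $y$ has $w(y,z)\ge w(x,z)$ for all $z\notin\{x,y\}$. For $n=10$, $w(a,b)=7$, $w(c,b)=6$ and $w(c,a)=8$, it selects $a$. After one transfer for $a$ we have $w(c,a)=w(c,b)=7$, and $a$ is no longer selected.
\end{remark}

\subsection{Ranked Ballots}\label{sec:elections}

A \emph{profile} $P$ is a list of $n\geq 1$ linear orders on $V$, called ballots. It induces an $n$-weighted tournament, whose margins and deficits we denote by $\mu_P$ and $\delta(x,P)$. A \emph{voting rule} $F$ assigns a nonempty set of winners to every profile on every $V$. It may use information that the tournament does not contain.

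Majority-consistency, immunity to spoilers, homogeneity and continuity are defined as before, where sums of profiles are concatenations. In the definition of resolvability we allow changing $\varepsilon n$ ballots.

\begin{definition}
A voting rule $F$ is \emph{swap-monotonic} if every $a\in F(P)$ remains a winner when, in one ballot, $a$ exchanges positions with an alternative ranked anywhere above it. It satisfies \emph{block preservation} if every $a\in F(P)$ remains a winner when one copy of each linear order on $V$ is appended to $P$.
\end{definition}

The rule $\SD$ satisfies all of these properties. Exchanging $a$ with $b$ amounts to one gain of $a$ against $b$ and one transfer for each alternative ranked between them. A block changes no margin. For resolvability, move $a$ to the top of one ballot that ranks $y$ above $a$, for each $y$ that has such a ballot, and argue as in Proposition~\ref{prop:sd}.

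\begin{theorem}\label{thm:ballots}
Let $F$ be a voting rule that is majority-consistent, swap-monotonic, immune to spoilers and resolvable, and that satisfies block preservation. Then statements (i)--(iii) of Theorem~\ref{thm:main} hold for $F$, with profiles in place of tournaments.
\end{theorem}
\begin{proof}
We adapt the previous argument. Blocks provide all ballots that we need, and they allow us to work with unbounded margins.

\divider{Limits}
Let $M$ now be any antisymmetric real function on $V\times V$. Say that $x$ \emph{can win} in $M$ if there are profiles $P_j$ and scales $s_j\to\infty$ such that $P_j$ has $O(s_j)$ ballots, $\mu_{P_j}/s_j\to M$, and $x\in F(P_j)$. For any given $K$, we may then assume that $F(P_j)=\{x\}$ and that every linear order occurs at least $Ks_j$ times in $P_j$. To achieve this, append $\lceil(K+1)s_j\rceil$ blocks, apply resolvability, which changes $o(s_j)$ ballots, and drop finitely many terms.

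For distinct $x,y,z$, the \emph{move} $(x,y)$ of size $t\ge0$ adds $t$ to $M(x,y)$. The \emph{move} $(x,y,z)$ of size $t$ adds $t$ to each of $M(x,y)$, $M(y,z)$ and $M(x,z)$. In this proof, an \emph{$x$-improvement} is the result of finitely many moves with first entry $x$. We claim that Lemma~\ref{lem:closure} holds with these definitions.

For (a), a move of size $t$ is realized in the limit by $\lfloor ts_j/2\rfloor$ exchanges. Each turns a consecutive segment $y\succ x$ of a ballot into $x\succ y$, or a consecutive segment $z\succ y\succ x$ into $x\succ y\succ z$. For large $K$, all exchanges can be made in distinct ballots.

For (b), start from profiles for $M'$ in which $a$ is the unique winner, and perform the inverse exchanges for $e$ in distinct ballots. By swap-monotonicity, $e$ is not a winner of the resulting profiles, which converge to $M$. Hence $a$ is their winner for large $j$.

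For (c), start from profiles for $M-q$ in which $a$ is the unique winner. We insert $q$ in the manner of McGarvey \cite{McG53}. For each $y\neq q$, reserve $\lfloor |M(q,y)|s_j/2\rfloor$ pairs of mutually reversed ballots, with all pairs disjoint. In both ballots of such a pair, insert $q$ directly above $y$ if $M(q,y)>0$, and directly below $y$ otherwise. The pair contributes $\pm2$ to the margin of $q$ over $y$ and nothing to the other margins of $q$. In the unreserved ballots, put $q$ alternately first and last. The resulting profiles converge to $M$, and immunity to spoilers applies as before.

The proof of (d) is unchanged, with majority-consistency as the base case.

\divider{Exclusion}
We next show that
\begin{equation}\label{eq:exclude}
x\text{ cannot win in }M\text{ if }M(p,x)>D_M(p)\text{ for some }p.
\end{equation}
For each $y\notin\{x,p\}$ with $M(y,p)\ge0$, apply the move $(x,p,y)$ of size $M(y,p)+\gamma$. For small $\gamma>0$, alternative $p$ then dominates all others. So \eqref{eq:exclude} follows from (a) and (d).

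\divider{There is no violation}
Otherwise, choose a violation $(M,a,b)$, on a set $V$, in which $a$ has the fewest dominators. Let $c$ dominate $a$, and put
\[\beta=D_M(b),\qquad \varepsilon=(D_M(a)-\beta)/6,\qquad H=D_M(a)+D_M(c)+1.\]
Add an alternative $d$ that loses to $b$ by $\beta+\varepsilon$, loses to $a$ by $\varepsilon$, and ties with all others. Then add an alternative $e$ that loses to $d$ by $\beta+3\varepsilon$, loses to $a$ by $\varepsilon$, and has margin $H$ over all of $V\setminus\{a\}$. Neither can win at the time it is added, by \eqref{eq:exclude} with $p=b$ and $p=d$, respectively. So $a$ can still win by (c). Raise the margin of $a$ over $d$ to $H$ and call the result $M_1$. By (a), $a$ can win in $M_1$.

For each $y\in V$ that dominates $c$, undo the move $(e,y,c)$ of size $M(y,c)$. The margin of $e$ over $c$ is then $H-D_M(c)=D_M(a)+1$. Lower it to $\beta+5\varepsilon$ and call the result $M_0$. By construction, $M_1$ is an $e$-improvement of $M_0$.

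In $M_0$, the deficit of $e$ is $\beta+4\varepsilon$. Its margin over $c$ is $\beta+5\varepsilon$, and its margin over each $y\in V\setminus\{a,c\}$ is at least $D_M(a)+1$. The margin of $a$ over $d$ exceeds the deficit of $a$. By \eqref{eq:exclude}, no alternative outside $\{a,e\}$ can win in $M_0$. By (b), $a$ can win in $M_0$.

The only dominator of $c$ in $M_0$ is $e$, so $D_{M_0}(c)=\beta+5\varepsilon<D_{M_0}(a)$. By \eqref{eq:exclude}, $t=M_0(c,a)$ is at most $\beta+5\varepsilon$. The move $(a,c,e)$ of size $t$ lowers the deficits of both $a$ and $c$ by $t$. By (a), it produces a violation in which $a$ has one dominator fewer than in $M$, a contradiction.

Statements (i)--(iii) now follow as in the proof of Theorem~\ref{thm:main}. In (i), take $s_j=n_j$. In (iii), replace $T'$ by two ballots that rank $a$ first and the other alternatives in opposite orders.
\end{proof}

\section{Bounds on the Margin of Victory}\label{sec:bounds}

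We now turn to the second question of the introduction, and assume $m\ge2$. Every Condorcet-consistent solution drops a winner as soon as another alternative becomes a Condorcet winner. The cost of this is essentially a deficit.

\begin{lemma}\label{lem:cost}
Every alternative $x$ can be made a Condorcet winner by at most $\delta(x,T)+m-1$ reversals, all of which are gains of $x$.
\end{lemma}
\begin{proof}
For each $y$ with $w(x,y)\le n/2$, raise $w(x,y)$ to $\lfloor n/2\rfloor+1$. This takes at most $n/2-w(x,y)+1$ reversals.
\end{proof}

Under $\SD$, there is no substantially cheaper way to unseat a Condorcet winner.

\begin{theorem}\label{thm:optimal}
For every Condorcet-consistent solution $S$ and every weighted tournament $T$ with Condorcet winner $a$,
\[\MoV_S(a,T)\le\MoV_{\SD}(a,T)+m-2.\]
\end{theorem}
\begin{proof}
Since $\delta(a,T)=0$, some $b\ne a$ has deficit $\lead(a,T)$. By Lemma~\ref{lem:cost} for $b$ and by Theorem~\ref{thm:formula},
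\[\MoV_S(a,T)\le\lead(a,T)+m-1<\MoV_{\SD}(a,T)+m-1.\]
Both MoV values are integers, which proves the claim.
\end{proof}

Call a Condorcet-consistent solution $S$ \emph{maximally robust} if the following holds for every $V$, every $\varepsilon>0$ and all sufficiently large $n$. For every $n$-weighted tournament $T$ on $V$ with Condorcet winner $a$, and every Condorcet-consistent $S'$, we have $\MoV_S(a,T)\ge\MoV_{S'}(a,T)-\varepsilon n$. By Theorem~\ref{thm:optimal}, $\SD$ is maximally robust. Although this property only refers to the MoV of Condorcet winners, it also determines how cycles are resolved.

\begin{theorem}\label{thm:unique}
Let $S$ be homogeneous and maximally robust, and let $\SD(T)=\{a\}$. Then $a\in S(T)$. If $S$ is also resolvable, then $S(T)=\{a\}$.
\end{theorem}
\begin{proof}
Let $\ell=\lead(a,T)>0$. By Lemma~\ref{lem:cost}, at most $k\,\delta(a,T)+m-1$ gains of $a$ turn $kT$ into a tournament $T_k$ with Condorcet winner $a$. No other deficit falls, so Theorem~\ref{thm:formula} gives $\MoV_{\SD}(a,T_k)>k(\delta(a,T)+\ell)$. By maximal robustness, for large $k$,
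\[\MoV_S(a,T_k)\ge k\,\delta(a,T)+k\ell/2>k\,\delta(a,T)+m-1.\]
Hence $a$ remains a winner when the gains are undone, that is, $a\in S(kT)=S(T)$.

Now let $S$ be resolvable and $x\in S(T)$. Then $o(k)$ reversals turn $kT$ into a tournament $T'_k$ with $S(T'_k)=\{x\}$. By Lemma~\ref{lem:lipschitz}, $\SD(T'_k)=\{a\}$ for large $k$. The first part gives $a\in S(T'_k)$, so $x=a$.
\end{proof}

The familiar Condorcet-consistent solutions can be far from this optimum. We use the extremal tournament for Split Cycle from \cite[Section~5]{DP24}.

\begin{proposition}
For every $n$ and every even $m\ge4$ there is an $n$-weighted tournament $T$ with Condorcet winner $a$ such that $\MoV_{\SD}(a,T)>nm/4$, while $\MoV_S(a,T)\le n+(m-2)/2$ for $S=\MM$ and for every refinement $S$ of $\SC$.
\end{proposition}
\begin{proof}
Give $a$ weight $n$ against everyone. Arrange the other alternatives on a circle, and give each of them weight $n$ against its $(m-2)/2$ successors. Each of them has deficit $nm/4$, so the first claim follows from Theorem~\ref{thm:formula}.

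Let some $b\ne a$ gain $n$ units against $a$ and one unit against each of its other $(m-2)/2$ dominators. Now $b$ has margin $n$ over $a$, and every margin over $b$ is less than $n$. The domination of $a$ by $b$ is thus not the smallest on any cycle, so $\SC$ does not select $a$. Also, $\min_y w(a,y)=0<\min_y w(b,y)$, so $\MM$ does not select $a$.
\end{proof}

\section{Conclusion}

The simplified Dodgson rule is usually treated as a convenient approximation of Dodgson's rule. We have given two justifications that do not refer to Dodgson's rule. Among neutral, homogeneous, continuous and resolvable solutions, it is the only one that is monotonic, transfer-monotonic and immune to spoilers. It also protects a Condorcet winner against reversals as well as any Condorcet-consistent solution can, up to $m-2$ reversals. The price is that a Condorcet loser with narrow defeats can win.

Several questions remain. Our proofs add alternatives, so they do not say which solutions satisfy the axioms when the number of alternatives is bounded. We do not know whether block preservation can be dropped from Theorem~\ref{thm:ballots}. The compactness argument gives no explicit bound on the error in Theorem~\ref{thm:main}(i), even for solutions that always select a single winner. Finally, one can ask which Condorcet-consistent voting rule is most robust when the MoV counts changed ballots.

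\end{document}
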